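# Illumination Invariants of Symmetric Objects: Lambertian, Minnaert, and General Reflectance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moses and Ullman showed that bilateral symmetry makes it possible to compute an illumination invariant from one image of a Lambertian object, and left other reflectance laws open. We determine how far their result extends. Objects consist of surface patches with independent normals and albedos, lit by one distant source without shadows. For positive, isotropic, real-analytic laws that depend on the angle of incidence, we find all laws and poses for which symmetric objects have a continuous illumination invariant. Among reciprocal laws, an invariant exists at an oblique pose only for Lambert's law, up to a factor common to all patches. At a frontal pose there are two families of reciprocal laws, and bounded reflected energy leaves only Minnaert's law. Without reciprocity the list is longer, and includes two families whose only admissible oblique pose is 45°. For a law outside the list, restricting the lights to any set of positive area does not help. We also show that without symmetry no law in this model admits an invariant.

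**Keywords:** object recognition, invariance, reflectance, bilateral symmetry

## 1. Introduction

A change of illumination can alter every grey level in an image. For unconstrained Lambertian objects, no function of the image ignores such changes and still tells objects apart. Moses and Ullman (1998) showed that a class constraint can remove this obstacle. On a bilaterally symmetric object, subtract the grey levels of two mirror-image patches, and divide by the same difference for a second pair. The illumination cancels.

This computation uses the linearity of Lambert's law. Its failure for another law proves little, since some other function of the grey levels might succeed. We therefore consider all continuous invariants, and ask which materials have one.

### 1.1. Reflectance laws and poses

We consider three nested families of laws: all isotropic laws, those that obey Helmholtz reciprocity, and those that also reflect a bounded multiple of the incident energy. A pose is *frontal* if the viewing direction lies in the symmetry plane, and *oblique* otherwise.

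A recognition function may be tailored to the law and to the pose, and it needs to work only for a small set of lights and normals. Our negative results hold despite these allowances.

### 1.2. The goal of this paper

Moses and Ullman raised two questions about non-Lambertian objects. One is whether unconstrained objects can still be connected by chains of shared images (their Section 5.3). The other is what becomes of the symmetric class (their Section 6.2.3). We answer both for analytic laws without shadows. The first answer is elementary, and the second occupies most of the paper.

### 1.3. Previous results and summary of our results

Chen, Belhumeur and Jacobs (2000) extended the non-existence of illumination invariants to Lambertian surfaces. The conclusion passes to any model that contains the Lambertian one (Soatto, 2011), but this does not settle the case of a prescribed non-Lambertian law. Symmetry has been combined with Lambertian shading to recover shape (Shimshoni, Moses and Lindenbaum, 2000; Zhao and Chellappa, 2001; Wu, Rupprecht and Vedaldi, 2020). For general isotropic reflectance, constraints on shape have been obtained from several images (Alldrin and Kriegman, 2007; Tan *et al.*, 2007; Chandraker, Bai and Ramamoorthi, 2013). We know of no earlier classification of the laws for which symmetry gives a single-image invariant.

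In the model of Section 2, we show that the construction of Moses and Ullman can be extended in just one way. If a law has any continuous invariant, then their ratio of differences becomes an invariant after the grey levels are raised to a suitable power or replaced by their logarithms. We list all such laws in Propositions 4–7.

Sections 2 and 3 give the definitions and the main tool. Section 4 treats unconstrained objects, and Section 5 treats symmetric ones. Section 6 collects the results in a table. Four claims are proved in the Appendix.

## 2. Reflectance laws and consistency

Let the unit vectors $n,l,v$ be the normal, the light direction and the viewing direction. Put $x=n\cdot l$, $y=n\cdot v$ and $\gamma=l\cdot v$. A patch is *lit* if $x>0$ and *visible* if $y>0$. If $\phi$ is the difference of the azimuths of $n$ and $l$ about $v$, then
$$x=\gamma y+\sqrt{(1-y^2)(1-\gamma^2)}\,\cos\phi. \tag{1}$$
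We assume $l\ne v$ throughout.

**Definition 1.** A *law* is a positive function $R(x,y,\gamma)$, real-analytic on a neighborhood of the triples that occur for lit and visible patches, such that $R_x$ does not vanish identically on these triples. A patch of albedo $\rho>0$, under a source of strength $E>0$, has grey level $E\rho R$.

The bidirectional reflectance distribution function is $R/x$. Put $W=yR$. The law is *reciprocal* if $W$ is symmetric in $x$ and $y$. It has *bounded energy* if $\int_{y>0}W\,dv\le \text{const}\cdot x$ for all $l$ with $x>0$.

A *Minnaert law* is $R=F(\gamma)x^ky^{k-1}$ (Minnaert, 1941). It is *Lambertian* when $k=1$. The factor $F$ is common to all patches and acts like a change of $E$.

Let $\sigma$ be the reflection $(n_1,n_2,n_3)\mapsto(-n_1,n_2,n_3)$. A symmetric object consists of $N$ pairs of patches. The two patches of pair $i$ have albedo $\rho_i$ and normals $n^{(i)}$ and $\sigma n^{(i)}$. Since our subject is photometry, we keep their positions fixed. We choose axes so that the pose is
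$$v=(\epsilon,0,w),\qquad \epsilon\ge0,\quad w>0.$$
It is frontal when $\epsilon=0$. The side view $w=0$ is omitted, since it never shows both members of a pair.

A *setting* consists of $N$, a connected open set $U$ of normals, and a set $L$ of lights of positive area. We require $n$ and $\sigma n$ to be lit and visible for all $n\in U$ and $l\in L$. The objects of the setting have arbitrary albedos and $n^{(i)}\in U$. Their images are taken with $l\in L$ and arbitrary $E$.

**Definition 2.** A function of images is *consistent* if it has the same value on all images of each object. It is an *invariant* if this value is a continuous, non-constant real function of the object. A law *admits an invariant* at $v$ if some setting has one.

We use the transformations
$$T_\kappa(z)=z^\kappa/\kappa\quad(\kappa\ne0),\qquad T_0(z)=\log z,$$
and write $G=T_\kappa(R)$. For a function $H$ of the normal, put $\Delta H(n)=H(n)-H(\sigma n)$.

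## 3. Reachability partition

Following Moses and Ullman, we call two objects *reachable* if they are joined by a finite chain in which neighbors share an image. A consistent function cannot separate reachable objects.

We first record the sufficient condition behind their invariant.

**Proposition 1.** *If $\Delta G=J(n)K(l)\not\equiv0$ for some $\kappa$, then the law admits an invariant at $v$.*

*Proof:* Choose small $U$ and $L$ on which $J$ and $K$ do not vanish. If $I_i,\bar I_i$ are the grey levels of pair $i$, then
$$\frac{T_\kappa(I_1)-T_\kappa(\bar I_1)}{T_\kappa(I_2)-T_\kappa(\bar I_2)}=\frac{\rho_1^\kappa J(n^{(1)})}{\rho_2^\kappa J(n^{(2)})}. \tag{2}$$
The right side is continuous. It is not constant, since $J$ is analytic, nonzero and odd under $\sigma$. □

For a necessary condition, we study the changes of one pair that leave an image unchanged. The normals for which both patches are visible form a lune, with coordinates
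$$n=\big(t,\ \sqrt{1-t^2}\sin s,\ \sqrt{1-t^2}\cos s\big).$$
The reflection $\sigma$ is $t\mapsto-t$. The *state* of a pair is $(r,s,t)$, where $r=\log\rho$.

Fix $l$, and let $p$ and $q$ be the even and odd parts in $t$ of $u=\log R$. For $E=1$ the logarithms of the two grey levels are $r+p\pm q$. Both are constant along the vector field
$$X_l=q_t\,\partial_s-q_s\,\partial_t+(q_sp_t-q_tp_s)\,\partial_r, \tag{3}$$
which is a constant multiple of the cross product of their differentials.

Call the law *degenerate at $v$* if any three fields chosen from the $X_l$ and their iterated Lie brackets are linearly dependent wherever they are all defined. This condition does not refer to a setting.

**Proposition 2.** *Suppose that the law is not degenerate at $v$. In every setting there is a relatively closed set $\Sigma\subset U$ of area zero with the following property: two objects that differ in one pair are reachable if the two normals lie in the same component of $U\setminus\Sigma$. Moreover, the law admits no invariant at $v$.*

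*Proof:* Some determinant of three such fields is a nonzero analytic function of $(n,l_1,\dots,l_m)$. It does not depend on $r$. Its domain is connected, because $n$ ranges over a lune and, given $n$, each $l_j$ ranges over a lune with $v$ removed. Its zero set therefore has measure zero. We can thus fix $l_1,\dots,l_m\in L$ for which it is not identically zero on $U$. Let $\Sigma$ be its zero set in $U$.

We use the theorem of Chow (1939): if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by a finite chain of integral curves of the fields. Apply it to each component of $\mathbb R\times(U\setminus\Sigma)$. The two ends of an integral curve of $X_{l_j}$ give the same image under $l_j$. This proves reachability.

A continuous consistent function, viewed as a function of one pair, is thus independent of $r$ and locally constant off $\Sigma$. A compact great-circle arc in $U$ that starts outside $\Sigma$ meets $\Sigma$ finitely often. Hence the function is constant on small discs, and so on $U$. This holds for each pair in turn. □

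## 4. Universal recognition functions

In this section only, the objects are unconstrained. Each patch has its own position, normal and albedo.

**Proposition 3.** *Fix a law, a connected open set $U$ of normals, a set $L$ of lights of positive area, and three linearly independent viewing directions, such that all normals in $U$ are lit and visible. Under orthographic projection, any two objects of $N$ patches with normals in $U$ are reachable.*

*Proof:* Sliding patches along a viewing direction preserves the image from that direction. Three such steps adjust all the positions.

Now fix one of the directions $v$, and write $u_l(n)=\log R$. Suppose that $u_l-u_{l'}$ is constant on $U$ for all $l,l'\in L$. At any $n\in U$ the differential $du_l$ is then the same for all $l\in L$. By analyticity it is the same for all $l$ that light $n$. Its value on $n\times v$ is $u_x\det(l,n,v)$, which changes sign when $l$ is reflected in the plane of $n$ and $v$. This value must therefore vanish, contrary to $R_x\not\equiv0$.

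So some $\chi=u_l-u_{l'}$ is non-constant on $U$. Under $l'$, we may change the normal of a patch from $n$ to any $n'\in U$ and compensate with the albedo. This changes $r+u_l$ by $\chi(n')-\chi(n)$, and these differences cover an interval about zero. Under $l$, we may return to any normal while keeping $r+u_l$ fixed. Alternating the two steps reaches every normal and every albedo. □

## 5. Class-based recognition functions

We return to symmetric objects. By Proposition 2, only degenerate laws can admit invariants. We examine them near the arc $t=0$, where the two normals of a pair coincide.

Choose a small interval $I$ symmetric about $0$, and an interval $\Gamma=(\gamma_0,1)$ with $\gamma_0>0$, such that every light with $\gamma\in\Gamma$ illuminates the arc $s\in I$, $t=0$. These lights form a punctured disc $L_0$. We denote the azimuth of the light about $v$ by $\psi$.

### 5.1. Frontal poses

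**Proposition 4.** *If a law admits an invariant at some pose, then for some real $\kappa$ and some integer $d\ge1$,*
$$T_\kappa(R)=A(y,\gamma)+B(y)\,C(\gamma)\cos d\phi. \tag{4}$$
*Conversely, every law of this form admits an invariant at a frontal pose.*

*Proof:* Necessity follows from Proposition 2 and two claims.

**Claim 1.** *If the law is degenerate at $v$, then for some $\kappa$ we have $G_t|_{t=0}=J(s)K(l)$ on $I\times L_0$, with $J$ and $K$ analytic.*

**Claim 2.** *If the law is degenerate at $v$, then (4) holds with this $\kappa$.*

For the converse, measure azimuths from the symmetry plane, and let $\alpha$ be the azimuth of $n$. Then
$$\Delta G=2B(y)\sin d\alpha\cdot C(\gamma)\sin d\psi.$$
This is not identically zero, since $R_x\not\equiv0$. Proposition 1 applies. □

As an example, consider the diffuse-plus-specular law of Phong (1975), in the form $R=x+c(2xy-\gamma)^m$ with $c>0$ and even $m\ge2$. If (4) held with $d\ge2$, the gradient of $R$ at $n=v$ would vanish, whereas $R_x(\gamma,1,\gamma)>0$ for $\gamma>0$. If it held with $d=1$, then $G$ would be affine in $x$, so that $RR_{xx}=(1-\kappa)R_x^2$. Letting $y\to0$ gives $\kappa=1$, and hence $R_{xx}\equiv0$, which is false. Thus an arbitrarily weak highlight of this kind destroys all invariants at all poses.

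### 5.2. Oblique poses

**Proposition 5.** *A law admits an invariant at an oblique pose if and only if, for some $\kappa$, either*
$$T_\kappa(R)=a(\gamma)+b(\gamma)x+c(\gamma)y, \tag{5}$$
*or $v$ makes an angle of 45° with the symmetry plane and*
$$T_\kappa(R)=a(\gamma)+b(\gamma)\,y\,(1-y^2)^{d/2}\cos d\phi,\qquad d\in\{1,2\}. \tag{6}$$

*Proof:* Put $\xi=n\cdot(-w,0,\epsilon)$ and $h=\sqrt{1-y^2}$. Define the azimuth $\alpha$ of $n$ by $\xi+in_2=he^{i\alpha}$, and measure $\psi$ in the same way. With $Z(n)=B(y)e^{id\alpha}$, equation (4) reads
$$G=A+C\,\mathrm{Re}(e^{-id\psi}Z).$$
Necessity follows from Proposition 2, Claim 2, and two further claims.

**Claim 3.** *Let the law be degenerate at an oblique pose. For every $\gamma\in\Gamma$ with $C(\gamma)\ne0$, the map $n\mapsto(\Delta A,\Delta Z)\in\mathbb R\times\mathbb C$ has rank at most one near the arc $s\in I$, $t=0$.*

**Claim 4.** *This rank condition implies (5), or else $\epsilon^2=1/2$ and (6).*

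Conversely, (5) gives $\Delta G=2n_1(bl_1+c\epsilon)$. This is not identically zero, because $b\not\equiv0$ and $l_1$ varies at fixed $\gamma$.

For (6), put $\bar y=\sigma n\cdot v$. At 45° we have $\xi=\bar y$, so $Z=y(\bar y+in_2)^d$. The reflection exchanges $y$ and $\bar y$. Hence
$$\Delta Z=in_2(y-\bar y)\quad(d=1),\qquad \Delta Z=(\bar y-y)(y\bar y+n_2^2)\quad(d=2). \tag{7}$$
The first is imaginary and the second is real. In both cases $\Delta G$ is a nonzero product, and Proposition 1 applies. □

For instance, the law $R=2+y(x-\gamma y)$ has an invariant at 45°.

### 5.3. Reciprocal laws

**Proposition 6.** *A reciprocal law admits an invariant at a frontal pose if and only if, for some $\kappa$, the function $S=T_\kappa(W)$ has one of the forms*
$$S=a(\gamma)+c(\gamma)\big(k_1(x+y)+k_2xy\big), \tag{8}$$
$$S=a(\gamma)+c(\gamma)\det(n,l,v)^2, \tag{9}$$
*where $k_1,k_2$ are constants. It admits an invariant at an oblique pose if and only if it is Lambertian.*

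*Proof:* We have $S=y^\kappa G$ for $\kappa\ne0$, and $S=G+\log y$ for $\kappa=0$. So $G$ has the form (4) exactly when $S$ does. Both (8) and (9) have that form, by (1) and the identity
$$\det(n,l,v)^2=(1-y^2)(1-\gamma^2)\sin^2\phi.$$

Conversely, let $S$ have the form (4), and fix $\gamma$. By (1), $S$ is a polynomial of degree at most $d$ in $x$. By reciprocity the same holds in $y$. Thus $S$ is a symmetric polynomial in $x$ and $y$.

If $d=1$, then $S=a+b_1(x+y)+b_2xy$. The product form of the coefficient of $\cos\phi$ makes $(b_1,b_2)$ a multiple of a vector independent of $\gamma$. This is (8).

Let $d\ge2$. Fix $l$ and $v$, and regard $S$ as a polynomial in $n$ on the whole sphere. The identity $S_{\phi\phi\phi}+d^2S_\phi=0$ persists there, so $S$ is invariant under the rotation by $2\pi/d$ about $v$. By reciprocity it is also invariant under that rotation about $l$. The product of these rotations has an angle $\vartheta$ with
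$$\cos(\vartheta/2)=\cos^2(\pi/d)-\gamma\sin^2(\pi/d).$$
For all but countably many $\gamma$, the ratio $\vartheta/\pi$ is irrational and $S$ is non-constant. Then $S$ is invariant under all rotations about the axis of the product.

A non-constant function has at most one such axis, so both rotations preserve it. For $d\ge3$ the axis would be parallel to both $v$ and $l$, which is impossible. For $d=2$ it is $l\times v$, so $S$ is a function of $\det(n,l,v)$. Its values on the circle $y=0$ give (9). The remaining $\gamma$ follow by continuity.

Now take an oblique pose. Lambertian laws satisfy (5). Conversely, the laws (5) and (6) have the form (4). So $S$ satisfies (8) if $d=1$ and (9) if $d=2$, with the same $\kappa$. Both $G$ and $S$ are polynomials in $x,y$, which excludes $\kappa=0$. There are three cases.

- In (5), the coefficient $by^\kappa$ of $x$ in $S$ must be affine in $y$, so $\kappa=1$. Symmetry gives $a=c=0$, and the law is Lambertian.
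- In (6) with $d=1$, the same argument gives $\kappa=-1$. Then $S=a/y+b(x-\gamma y)/\sqrt{1-\gamma^2}$, which is not symmetric.
- In (6) with $d=2$, comparing the coefficient of $\cos2\phi$ with (9) gives $\kappa=-1$. Since $S$ is a polynomial, $a=0$. Then $G=-1/R$ vanishes at $\phi=\pi/4$, which is impossible. □

**Proposition 7.** *A reciprocal law with bounded energy admits an invariant at a frontal pose if and only if it is a Minnaert law with $k\ge1$.*

*Proof:* A Minnaert law satisfies (8) with $\kappa=1/k$.

Conversely, assume (8) or (9). Fix $n$, and let $l$ tend along a sequence to a direction perpendicular to $n$. For each $v$ with $y>0$, the function $S$ tends to the finite limit $S(0,y,\gamma)$. Bounded energy and Fatou's lemma give $\liminf W=0$ for almost every $v$. This forces $\kappa>0$, and $S(0,y,\gamma)=0$ whenever $y>0$ and $y^2+\gamma^2<1$.

In (9) we get $a+c(1-\gamma^2-y^2)=0$. Then $S\equiv0$, which is impossible. In (8) we get $a=ck_1=0$, so $W=F(\gamma)(xy)^k$ with $k=1/\kappa$. Finally, $x^{k-1}\int Fy^k\,dv$ is bounded as $x\to0$, and the integral has a positive lower limit by Fatou's lemma. Hence $k\ge1$. □

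## 6. Summary and Discussion

*Table 1.* The laws of Definition 1 that admit a continuous illumination invariant.

| | Unconstrained | Symmetric, frontal | Symmetric, oblique |
|---|---|---|---|
| Isotropic | none | (4) | (5); also (6) at 45° |
| Reciprocal | none | (8) and (9) | Lambert |
| Reciprocal, bounded energy | none | Minnaert, $k\ge1$ | Lambert |

In every positive entry, (2) is an invariant. For reciprocal laws, the Lambertian assumption of Moses and Ullman is necessary as soon as one oblique pose must be handled.

Even in the Lambertian case, symmetry protects only the component of $\rho n$ perpendicular to the symmetry plane. Adding a small multiple of $(1,0,0)\times l$ to $\rho n$ in one pair leaves the image unchanged, and two generic lights give directions that span the plane. Thus the in-plane components, proposed as a second invariance in their Section 6.2.3, cannot be recovered from one image.

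For viewpoint, Moses and Ullman found that excluding a few views can create invariants. Proposition 2 limits the corresponding tradeoff for illumination. For a law outside the table, no invariant appears as long as the remaining lights have positive area.

Our results concern exact, continuous invariants of patches. They do not exclude discrete or approximate invariants, or constraints that come from the integrability of a surface. Shadows and non-analytic laws are also outside their scope.

## Appendix. Proofs of the claims

Put $P(s,l)=u|_{t=0}$ and $Q(s,l)=u_t|_{t=0}$. Then $G_t|_{t=0}=e^{\kappa P}Q$. We need one observation.

(∗) *If $\gamma\in\Gamma$ and $R_x(\cdot,\cdot,\gamma)\not\equiv0$, then $P_s$ depends on $\psi$ for some $s\in I$.*

Suppose that it does not. On the arc we have $x=l_2\sin s+l_3\cos s$ and $y=w\cos s$. So $P_s(0,l)=u_x(l_3,w,\gamma)\,l_2$. This is odd in $l_2$, and must therefore vanish. Hence $P(0,l)=u(l_3,w,\gamma)$ is independent of $\psi$, and so is $P(s,l)$. For $s\ne0$, the value $x$ runs over an interval as $\psi$ varies. Thus $R_x(\cdot,\cdot,\gamma)$ vanishes on an open set, a contradiction.

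**Proof of Claim 1:** If $Q\equiv0$, take $J=0$. Otherwise work near a point $(s_0,l_0)$ where $Q\ne0$.

Since $q$ is odd in $t$, the field (3) has analytic coefficients in the commuting frame $(\partial_s,t\partial_t,\partial_r)$. Evaluate these coefficients at $t=0$, and replace $t\partial_t$ by $\partial_\tau$, where $\tau$ is a new variable. This operation preserves brackets, because $t\partial_t$ applied to any coefficient vanishes at $t=0$. It sends $X_l$ to $QY_l$, where
$$Y_l=\partial_s-(Q_s/Q)\,\partial_\tau-P_s\,\partial_r.$$
By degeneracy, all determinants of coefficients vanish for $t\ne0$, and hence also at $t=0$. So the fields $QY_l$ and their brackets span at most two dimensions at each point. The same holds for the $Y_l$, since rescaling by non-vanishing functions does not change this span.

Put $\omega_l(s)=(Q_s/Q,\,P_s)$. Bracketing $Y_l-Y_{l_0}$ with $Y_{l_0}$ a total of $j$ times gives a field with no $\partial_s$ component. Its other components are $\pm\partial_s^j(\omega_l-\omega_{l_0})$. At $s_0$ these vectors must lie on one line, for all $j\ge0$ and all $l$ near $l_0$. Let $(\lambda_1,\lambda_2)\ne0$ annihilate that line. By Taylor expansion in $s$, the function
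$$\lambda_1Q_s/Q+\lambda_2P_s$$
is independent of $l$ near $(s_0,l_0)$.

If $\lambda_1=0$, then $P_s$ is independent of $l$ on all of $I\times L_0$, contrary to (∗). So we may put $\kappa=\lambda_2/\lambda_1$. For $H=e^{\kappa P}Q$, the derivative $\partial_s\log|H|$ is independent of $l$. Hence
$$H(s,l)H(s_0,l_0)=H(s,l_0)H(s_0,l)$$
locally, and by analyticity on $I\times L_0$. □

**Proof of Claim 2:** We first prove (4) for $\gamma\in\Gamma$ and $y$ slightly below $w$. In this range every $\phi$ is admissible, and $G$ is even and $2\pi$-periodic in $\phi$.

*Oblique pose.* Use the azimuths of Section 5.2. On the arc, write $\alpha=\delta(s)$, so that $he^{i\delta}=\epsilon\cos s+i\sin s$. There we have
$$\delta'=\epsilon/h^2,\qquad y_t=\epsilon,\qquad \alpha_t=m:=w\sin s/h^2.$$
Expand $G=\sum_jg_j(y,\gamma)e^{ij(\alpha-\psi)}$, with $g_j=g_{-j}$ real. Comparing Fourier coefficients in Claim 1 gives
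$$(\epsilon\,\partial_yg_j+ijmg_j)\,e^{ij\delta}=J(s)K_j(\gamma). \tag{10}$$
Take $j\ge1$ and $\gamma$ with $g_j(\cdot,\gamma)\not\equiv0$. Such a choice exists because $R_x\not\equiv0$. Then $K_j=|K_j|e^{i\beta}\ne0$, and
$$\epsilon\,\partial_yg_j=|K_j|J\cos(j\delta-\beta),\qquad jmg_j=-|K_j|J\sin(j\delta-\beta).$$
Put $z=j\cot(j\delta-\beta)$. For small $s>0$, away from isolated points, it follows that
$$\partial_y\log|g_j|=-\frac m\epsilon\,z,\qquad \frac{d}{ds}\log\Big|\frac Jm\Big|=\frac{w^2\sin^2s-\epsilon^2}{\epsilon h^2}\,z.$$
The second equation shows that $z$ is the same function for every such $j$ and $\gamma$. Since $dz/d\delta+z^2=-j^2$, only one value $j=d$ occurs. The first equation then shows that $g_d$ is a function of $y$ times a function of $\gamma$.

*Frontal pose.* Write $n=(\sin\theta\sin\alpha,\sin\theta\cos\alpha,\cos\theta)$. At $\alpha=0$ we have $s=\theta$ and $\partial_\alpha=\sin\theta\,\partial_t$. Integrating Claim 1 in $\phi$ gives
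$$G=A(\theta,\gamma)+B(\theta)\Phi(\phi,\gamma).$$
Here $B=J(\theta)\sin\theta\not\equiv0$, and $\Phi$ is even in $\phi$ with mean zero.

By (1), the coefficient of $\theta^k$ in the Taylor series of $G$ is a trigonometric polynomial of degree at most $k$. Taking $k$ to be the order of vanishing of $B$ shows that $\Phi=\sum_{j=1}^kc_j(\gamma)\cos j\phi$.

Fix $\gamma$ with $\Phi\not\equiv0$. Put $(z_0,z_1)=(\rho^\kappa A,\rho^\kappa B)$ if $\kappa\ne0$, and $(z_0,z_1)=(r+A,B)$ if $\kappa=0$. We have $B(0)=0$, and $A(0,\gamma)\ne0$ when $\kappa\ne0$. So $B/A$, or $B$ respectively, is non-constant. Hence, near some small $\theta>0$, the functions $(z_0,z_1,\alpha)$ are coordinates on the states, with $z_1\ne0$.

The transformed grey levels are $z_0+z_1\Phi_\mp$, where $\Phi_\pm=\Phi(\psi\pm\alpha)$. In the coframe $(dz_0,dz_1,z_1d\alpha)$ their differentials are $(1,\Phi_-,-\Phi_-')$ and $(1,\Phi_+,\Phi_+')$. Thus $X_l$ is a nonzero multiple of
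$$\big((\Phi_+\Phi_-)',\ -(\Phi_+'+\Phi_-'),\ \Phi_+-\Phi_-\big).$$
By degeneracy, these three functions of $\psi$ are linearly dependent for every $\alpha$. The first has exactly twice the degree of $\Phi$, so the dependence involves only the last two. Up to constant factors they are
$$\sum_jjc_j\cos j\alpha\,\sin j\psi\qquad\text{and}\qquad\sum_jc_j\sin j\alpha\,\sin j\psi.$$
If $c_ic_j\ne0$, then $i\cot i\alpha=j\cot j\alpha$ identically, so $i=j$. Hence $c_ic_j\equiv0$ on $\Gamma$ for $i\ne j$. By analyticity, only one $c_j$ is not identically zero.

*Continuation.* The admissible pairs $(y,\gamma)$ with $y<1$ form a connected set that contains $(0,1)^2$, and its sections at fixed $\gamma$ are intervals. For each pair, the admissible $\phi$ form an arc about $0$. The identity $G_{\phi\phi\phi}+d^2G_\phi=0$ therefore holds everywhere. Evenness gives $G=A+\tilde B(y,\gamma)\cos d\phi$, with analytic coefficients. Choose $\gamma_1\in\Gamma$ with $B:=\tilde B(\cdot,\gamma_1)\not\equiv0$. The identity $\tilde B_yB=\tilde BB'$ also continues, and gives $\tilde B=B(y)C(\gamma)$. □

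**Proof of Claim 3:** Fix $\gamma$. By (∗) and (10), there are $s_0\in I$ and two lights with this $\gamma$ for which $Q\ne0$ and the values of $P_s$ differ. At $t=0$ we have $X_l=Q(\partial_s-P_s\partial_r)$. So these two fields span a plane field $\mathcal D$ for $(s,t)$ near $(s_0,0)$ and all $r$.

The plane field is invariant under translation in $r$ and is tangent to $t=0$. By degeneracy it contains every $X_l$ and is closed under brackets. By the Frobenius theorem it is tangent to a foliation by surfaces.

Define a map $\mathbf b$ from states to $\mathbb R\times\mathbb C=\mathbb R^3$ by $\mathbf b=\rho^\kappa(A,CZ)$ if $\kappa\ne0$, and by $\mathbf b=(r+A,CZ)$ if $\kappa=0$. Put $\bar{\mathbf b}=\mathbf b\circ\sigma$ and $\Lambda_\psi=(1,\cos d\psi,\sin d\psi)$. The transformed grey levels are $\mathbf b\cdot\Lambda_\psi$ and $\bar{\mathbf b}\cdot\Lambda_\psi$. At each state define linear maps $M,\bar M:\mathbb R^3\to\mathcal D^*$ by
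$$M\Lambda=(d\mathbf b\cdot\Lambda)|_{\mathcal D},\qquad \bar M\Lambda=(d\bar{\mathbf b}\cdot\Lambda)|_{\mathcal D}.$$
Since $X_l\in\mathcal D$, the quadratic form $M\Lambda\wedge\bar M\Lambda$ vanishes at every $\Lambda_\psi$. It is therefore a multiple of $\Lambda_0^2-\Lambda_1^2-\Lambda_2^2$, where $\Lambda=(\Lambda_0,\Lambda_1,\Lambda_2)$.

At the state $(0,s_0,0)$ we have $M\Lambda_\psi=e^{\kappa P}(dr+P_s\,ds)$. This never vanishes, and it takes two independent values. So $M$ is onto, and its kernel is not on the cone $\Lambda_0^2=\Lambda_1^2+\Lambda_2^2$. Both properties persist nearby. The quadratic form vanishes on $\ker M$, so it vanishes identically. Since $M$ has rank two, it follows that $\bar M=\mu M$ for a scalar $\mu$. The function $\mu$ is analytic, is independent of $r$, and equals $1$ at $t=0$.

On each leaf, $d\bar{\mathbf b}=\mu\,d\mathbf b$. Exterior differentiation gives $d\mu\wedge d\mathbf b=0$ there. Since $M$ has rank two, $\mu$ is constant on the leaves. We show that $\mu\equiv1$.

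- If $\partial_r\notin\mathcal D$ somewhere, then this holds on a dense set. So $d\mu=0$ and $\mu\equiv1$.
- If $\partial_r\in\mathcal D$ everywhere and $\kappa=0$, then $\partial_r\bar{\mathbf b}=\mu\,\partial_r\mathbf b$ gives $\mu=1$.
- If $\partial_r\in\mathcal D$ everywhere and $\kappa\ne0$, the same equation gives $R(\sigma n)^\kappa=\mu R(n)^\kappa$ for all $\psi$. Then $Q$ is independent of $\psi$. By Claim 1, so is $\kappa P_s=J'/J-Q_s/Q$. This contradicts the choice of $s_0$.

Thus $\mathbf b-\bar{\mathbf b}$ is constant on the leaves, and has rank at most one. Setting $r=0$ proves the claim near $(s_0,0)$. Analyticity extends it along the arc. □

**Proof of Claim 4:** We begin with a parity argument. Let $H_1,H_2$ be analytic and odd in $t$, with $H_1$ even in $s$ and $H_2$ odd in $s$. If $dH_1\wedge dH_2=0$, then one of them is zero. Indeed, suppose that they have leading terms $t^ih_1(s)$ and $t^jh_2(s)$, with $i,j$ odd. Then $jh_1'h_2=ih_1h_2'$, so $h_1^j$ is a nonzero multiple of $h_2^i$. But the first is even and the second is odd.

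The map $s\mapsto-s$ conjugates $Z$. The parity argument therefore applies to the real and imaginary parts of $\Delta Z$. So one of $\mathrm{Re}\,Z$ and $\mathrm{Im}\,Z$, which we call $H$, is invariant under $\sigma$.

Write $Z=\hat B(y)(\xi+in_2)^d$. We have
$$\bar y=(1-2\epsilon^2)y+2\epsilon w\,\xi,\qquad n_2^2=1-y^2-\xi^2.$$
For $n_2>0$, the pair $(y,\bar y)$ gives local coordinates, and $\sigma$ exchanges them. Let $Y(y,\bar y)$ be $\mathrm{Re}(\xi+in_2)^d$ or $\mathrm{Im}(\xi+in_2)^d/n_2$, according to the choice of $H$. It is a polynomial whose leading coefficient in $\bar y$ is a nonzero constant, and
$$\hat B(y)\,Y(y,\bar y)=\hat B(\bar y)\,Y(\bar y,y). \tag{11}$$
Differentiate (11) in $\bar y$ as many times as the degree of $Y$ in $\bar y$. This shows that $\hat B$ is a polynomial. So $H$ extends to a $\sigma$-invariant polynomial on the sphere.

The zero set of $H$ consists of $d$ great circles through $v$ and finitely many level sets of $y$. By invariance, it also contains $d$ great circles through $\sigma v\ne\pm v$. There are only two candidates. One is $n_2=0$. The other is $y=0$, which passes through $\sigma v$ exactly when $\epsilon^2=1/2$. This leaves three cases. In each we use $\Delta A=A(y)-A(\bar y)$, suppressing $\gamma$.

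*Case 1: $d=1$ and $H=\mathrm{Im}\,Z$.* Here $Y=1$, so $\hat B$ is constant by (11). Then $\Delta Z$ is a nonzero multiple of $y-\bar y$. The rank condition gives $A'(y)=A'(\bar y)$, so $A$ is affine. By (1), this is (5).

*Case 2: $d=1$, $H=\mathrm{Re}\,Z$ and $\epsilon^2=1/2$.* Here $Y=\bar y$, so $\hat B$ is a multiple of $y$. By (7), $\mathrm{Im}\,\Delta Z$ is nonzero and odd in $s$, while $\Delta A$ is even in $s$. The parity argument gives $\Delta A=0$. So $A$ is constant, and (6) holds.

*Case 3: $d=2$, $H=\mathrm{Im}\,Z$ and $\epsilon^2=1/2$.* Here $Y=2\bar y$, so again $\hat B$ is a multiple of $y$. By (7), $\Delta Z$ is a multiple of $(\bar y-y)(1+y\bar y-y^2-\bar y^2)$. With $V=2(y-\bar y)^2-1$, the rank condition reads
$$A'(y)\,(V+\bar y^2)=A'(\bar y)\,(V+y^2).$$
Fixing $\bar y$ shows that $A'$ is rational, so this is an identity of rational functions. Restricting it to the ellipse $V+y^2=0$ gives $A'=0$. Again (6) holds.

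The identities $A_{yy}=0$ or $A_y=0$ have been obtained for an open set of $\gamma$. They extend to all $\gamma$ by analyticity. □
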